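\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Alg}{\mathsf A}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Sharp Worst-Case Bayesian CVaR Regret at Every Risk Level
for Time-Homogeneous Episodic MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
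We determine, up to universal constants, the worst-case Bayesian
conditional value-at-risk (CVaR) of pseudo-regret in time-homogeneous
episodic Markov decision processes with \(S\) states, \(A\) actions and
horizon \(H\). For every risk level \(\alpha\in[0,1)\) and every
sufficiently large number of episodes \(K\), it has order
\(\sqrt{K(H^2SA+\kappa L)}\), where \(L=\log(e/(1-\alpha))\) and
\(\kappa=\max_{1\le d<H}(H-d)^2\min\{SA,A^d\}\). No logarithmic factor
is hidden. The coefficient of the risk level therefore stops growing
with the number of states once \(S\ge A^{H-2}\). At \(\alpha=0\), the
result shows that the minimax expected regret of this class is
\(\Theta(H\sqrt{SAK})\), which removes the logarithms from the known
upper bounds. One prior-free algorithm attains the bound under all
priors.
\end{abstract}

\begin{IEEEkeywords}
Bayesian regret, conditional value-at-risk, episodic reinforcement
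learning, minimax regret, logarithmic barrier
\end{IEEEkeywords}

\section{Introduction}

A learner that must do well on its unlucky runs has to explore more than
one that is judged on average. Conditional value-at-risk (CVaR) puts
both requirements on one scale. At risk level \(\alpha=0\) it is the
mean, and as \(\alpha\) grows it averages over an ever smaller fraction
\(1-\alpha\) of the worst outcomes. The CVaR of the cumulative
pseudo-regret \(R_K\) thus measures what reliability costs in
reinforcement learning.

Bongole, Zamani, Oechtering and Skoglund~\cite{source} introduced the
value
\begin{equation}
 \Reg_{K,\alpha}(\cM)
 :=\sup_{\mu}\inf_{\Alg}\CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K),
 \label{eq:value}
\end{equation}
where \(\mu\) is a prior on the class \(\cM\) of time-homogeneous
episodic MDPs and \(\Alg\) is a learning algorithm. With
\(L=\log(e/(1-\alpha))\), they proved an upper bound with leading term
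\(H\sqrt{SAK}\,(L+\log(SAHK))\) and, for small \(1-\alpha\), a lower
bound of order \(H\sqrt{AKL}\). They left open the correct dependence on
\(\alpha\) and on \(S\).

The natural guess is \(H\sqrt{SAKL}\). We show that it is correct for
long horizons and wrong for short ones. The answer in all cases is
\begin{equation}
 \Reg_{K,\alpha}(\cM)\asymp\sqrt{K\,(H^2SA+\kappa L)}
 \label{eq:answer}
\end{equation}
for large \(K\), where
\begin{equation}
 \kappa:=\max_{1\le d\le H-1}(H-d)^2\min\{SA,A^d\}.
 \label{eq:kappa}
\end{equation}
The first term counts everything that has to be learned. The second
counts only the alternatives that the learner can select with certainty,
weighted by the squared reward still at stake after selecting them.

For the upper bound, we maximize the empirical value plus a weighted
logarithmic barrier on the state--action occupancies. For the lower
bound, we use one family with many starting states and one with a
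deterministic tree.

\subsection{Contributions}

We prove \eqref{eq:answer} with universal constants for all \(S\ge3\),
\(A\ge2\), \(H\ge2\) and \(\alpha\in[0,1)\), once \(K/L\) exceeds a
polynomial in \(S,A,H\) and \(\log K\). This answers both questions
of~\cite{source}. The case \(\alpha=0\) gives the minimax expected regret
\(\Theta(H\sqrt{SAK})\) in the setting of Azar et al.~\cite{azar}. To
our knowledge, all earlier upper bounds with this polynomial dependence
contain additional logarithmic factors.

The upper bound rests on two ideas. First, a single transition law is
tested against \(H\) different value functions. We decompose these
functions over dyadic windows of stages and show that the variance
carried by the fine windows decays geometrically along every
near-optimal policy. Each state--action pair then costs only as much as
one scalar unknown. Second, by a Hardy-type inequality, the barrier
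protects the optimal policy as well as a bonus inversely proportional to
the visit count, without the logarithm that comes from summing such a
bonus.

\subsection{Related work}

\paragraph{Minimax regret for episodic MDPs}
For time-homogeneous MDPs, the rate \(H\sqrt{SAK}\) is known up to
logarithms \cite{azar,zanette,leeoh}; see the comparison in
\cite[Table~1]{zamir}. The MOSS algorithm removed the logarithm for
bandits~\cite{moss}. Zamir et al.~\cite{zamir} recently removed it for
stage-dependent MDPs, with expected regret
\(O(\sqrt{H^3SAK}+H^3S^2A\log^2K)\). On our class this bound is too
large by a factor \(\sqrt H\), because it does not pool samples across
stages. Like them, we weight estimation errors by the occupancy of the
optimal policy instead of taking a union bound. Logarithm-free bounds
are reported to fail in the larger horizon-free model, where only the
total reward is bounded~\cite{hfree}. Our proof uses the bound on each
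individual reward.

\paragraph{Barriers, bonuses and coverage}
Exploration by a logarithmic barrier is closely related to inverse gap
weighting~\cite{squarecb}, and it was applied to the occupancies of an
estimated MDP in~\cite{levy}. Inverse-count bonuses were analyzed by Lee
and Oh~\cite{leeoh}. Grouping the value functions of nearby stages
appears in horizon-free analyses such as~\cite{zhanglinear}. The
quantity \(\kappa\) can be read as a worst-case, variance-weighted form
of the coverability coefficient of Xie et al.~\cite{xie}.

\paragraph{CVaR and tails of regret}
The order \(\sqrt{AKL}\) is necessary for high-probability bandit
regret~\cite{gl}. Regret tails are studied further in \cite{szz} for
bandits and in \cite{km} for optimistic MDP algorithms. Bayesian CVaR
converses are developed in \cite{inst,source}. Our lower bound combines
the reverse-KL argument of \cite{source} with trees as in
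\cite{domingues} and with the classical bandit argument of \cite{auer}.

\section{Episodic MDP Setup}

\subsection{Finite-horizon interaction}

We use the model of \cite{source}. The class \(\cM\) contains all MDPs
\(M=(\mathcal S,\mathcal A,H,P,r,\rho)\) with \(S\ge3\) states,
\(A\ge2\) actions and horizon \(H\ge2\). The reward
\(r:\mathcal S\times\mathcal A\to[0,1]\) is known. The kernel \(P\) and
the initial law \(\rho\) are unknown. Neither \(P\) nor \(r\) depends on
the stage.

Before episode \(k\), the algorithm chooses a randomized Markov policy
\(\pi_k=(\pi_{k,h})_{h\le H}\). It then observes \(S_{k,1}\sim\rho\) and,
for \(h=1,\dots,H\),
\[
 A_{k,h}\sim\pi_{k,h}(\cdot\mid S_{k,h}),\quad
 S_{k,h+1}\sim P(\cdot\mid S_{k,h},A_{k,h}).
\]
Let \(V_h^\pi(s)\) be the expected reward of \(\pi\) over stages
\(h,\dots,H\) from state \(s\), and let \(V_h=\max_\pi V_h^\pi\), with
\(V_{H+1}=0\).

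Write \(\cI=\mathcal S\times\mathcal A\). For \(i\in\cI\), let \(P_i\) be
the next-state law and \(\Var_i\) the variance under \(P_i\). The
occupancy \(q_h^\pi(i)\) is the probability that \(\pi\) visits \(i\) at
stage \(h\). We put
\[
 q^\pi(i):=\sum_{h=1}^Hq_h^\pi(i),\quad
 \ip{q^\pi}{z}:=\sum_{h=1}^H\sum_{i\in\cI}q_h^\pi(i)z_h(i),
\]
where \(z\) may or may not depend on \(h\).

\subsection{Pseudo-regret and prior-predictive law}

The pseudo-regret is
\[
 R_K:=\sum_{k=1}^K\bigl[V_1(S_{k,1})-V_1^{\pi_k}(S_{k,1})\bigr]
 \in[0,KH].
\]
Under \(\bP_{\mu,\Alg}\), the MDP is drawn once from \(\mu\) and
\(\Alg\) then interacts with it for \(K\) episodes.

\subsection{Conditional value-at-risk}

Following \cite{ru}, for \(\alpha\in[0,1)\) let
\begin{equation}
 \CVaR_\alpha(X):=\inf_{t\in\mathbb R}
 \Bigl\{t+\frac{\bE(X-t)_+}{1-\alpha}\Bigr\}.
 \label{eq:cvar}
\end{equation}
This functional is monotone, subadditive and positively homogeneous. It
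dominates both the mean and the \(\alpha\)-quantile. Throughout,
\begin{gather*}
 L:=\log\frac e{1-\alpha},\qquad \ell:=\log(eSAHK),\\
 B:=\sqrt{H^2SA+\kappa L},
\end{gather*}
and \(C\) denotes universal constants. By \eqref{eq:kappa},
\begin{equation}
 H^2A/4\le\kappa\le H^2SA.
 \label{eq:kappa-range}
\end{equation}

\section{Main Results}

\subsection{Upper bound from a weighted barrier}

Let \(n_k(i)\) be the number of visits to \(i\), at all stages, before
episode \(k\). Let \(\hat P_{k,i}\) and \(\hat\rho_k\) be the empirical
next-state and initial laws, taken uniform when there are no data. Write
\(\hat q^\pi\) for occupancies in this empirical MDP, suppressing the
index \(k\). Define
\begin{gather*}
 d_\star:=\min\{H,\lceil\log_A(SA)\rceil\},\qquad G:=25SH^4,\\
 n_0:=64S^3A^2H^3L\ell^2,\qquad
 u_k(i):=\min\Bigl\{1,\frac{n_0}{n_k(i)}\Bigr\},
\end{gather*}
with the convention \(n_0/0=\infty\). Let \(\mathrm{unif}\) be the policy
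that always picks a uniform action. The barrier weights are
\begin{align}
 \omega_k(i)&:=(H-d_\star)^2+
 \sum_{h<d_\star}A^h(H-h)^2\hat q_h^{\mathrm{unif}}(i),\notag\\
 \beta_k(i)&:=\frac B{\sqrt k}
 \Bigl(\frac1{SA}+\frac{\omega_k(i)}\kappa\Bigr).
 \label{eq:weights}
\end{align}
In episode \(k\), the \emph{barrier algorithm} plays a policy \(\pi_k\)
that maximizes
\begin{equation}
 \ip{\hat q^\pi}{r+Gu_k}
 +\sum_{i\in\cI}\beta_k(i)
 \log\Bigl(\hat q^\pi(i)+\frac{\beta_k(i)}H\Bigr).
 \label{eq:objective}
\end{equation}
The occupancies of Markov policies form a polytope, so this is a concave
program in \(SAH\) variables. The bonus \(Gu_k\) serves only to absorb
second-order errors.

\begin{theorem}[Upper bound at every risk level]
\label{thm:upper}
For every \(K\ge1\), \(\alpha\in[0,1)\) and prior \(\mu\) on \(\cM\), the
barrier algorithm \(\Alg\) satisfies
\begin{equation}
 \CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K)
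 \le C\bigl(B\sqrt K+S^5A^3H^9L\ell^3\bigr).
 \label{eq:upper}
\end{equation}
\end{theorem}

\begin{remark}[Upper-bound method]
Optimality in \eqref{eq:objective} bounds the regret by the total barrier
weight, the overestimation of the played policies, and the
underestimation of the optimal policy. The dyadic decomposition bounds
the overestimation by \(CH\sqrt{K(SA+L)}\) plus lower-order terms. The
underestimation is at most a sum of independent subexponential
variables, one for each pair. The term \(1/(SA)\) in \eqref{eq:weights}
controls the mean of this sum. The term \(\omega_k/\kappa\) controls the
largest scale among the summands, and only that scale is multiplied by
\(L\).
\end{remark}

\subsection{Matching lower bound}

\begin{theorem}[Lower bound at every risk level]
\label{thm:lower}
For every \(\alpha\in[0,1)\) and \(K\ge3SAL\),
\[
 \Reg_{K,\alpha}(\cM)\ge\tfrac1{140}B\sqrt K.
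\]
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Latex,
 st/.style={circle,draw,minimum size=4.5mm,inner sep=0pt},
 fin/.style={draw,rounded corners,font=\scriptsize,inner sep=3pt}]
 \node[st] (r) at (0,0) {};
 \node[st] (a) at (1.4,0.7) {};
 \node[st] (b) at (1.4,-0.7) {};
 \node[st] (c1) at (2.8,1.05) {};
 \node[st] (c2) at (2.8,0.35) {};
 \node[st] (c3) at (2.8,-0.35) {};
 \node[st] (c4) at (2.8,-1.05) {};
 \node[fin] (g) at (5.4,0.7) {good, \(r=1\)};
 \node[fin] (z) at (5.4,-0.7) {bad, \(r=0\)};
 \draw[->] (-0.7,0)--(r);
 \draw[->] (r)--(a); \draw[->] (r)--(b);
 \draw[->] (a)--(c1); \draw[->] (a)--(c2);
 \draw[->] (b)--(c3); \draw[->] (b)--(c4);
 \draw[->,dashed] (c2)--node[above,sloped,font=\scriptsize]
   {\(\frac12+\varepsilon\)} (g);
 \draw[->,dashed] (c2)--node[below,sloped,font=\scriptsize]
   {\(\frac12-\varepsilon\)} (z);
\end{tikzpicture}
\caption{The tree family. Dashed arrows show the special pair. Every
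other pair in the last level leads to the two absorbing states with equal
probability.}
\label{fig:tree}
\end{figure}

\begin{remark}[Lower-bound method]
Independent bandits at \(S-2\) random starting states force expected
regret of order \(H\sqrt{SAK}\). A tree of depth \(d\)
(Fig.~\ref{fig:tree}) offers about \(\min\{SA,A^d\}\) arms, each with
payoff \(H-d\), and forces CVaR of order \(\sqrt{\kappa KL}\).
\end{remark}

\begin{corollary}[Characterization]
\label{cor:main}
If \(K\ge(SAH)^{16}L\ell^6\), then
\[
 \tfrac1{140}B\sqrt K\le\Reg_{K,\alpha}(\cM)\le CB\sqrt K.
\]
The frequentist value \(\inf_\Alg\sup_M\CVaR_\alpha(R_K)\) has the same
order.
\end{corollary}

\section{Discussion}

For \(K\) as in Corollary~\ref{cor:main}, the value
\(\Reg_{K,\alpha}(\cM)\) has the following orders:
\[
\begin{array}{ll}
 \alpha=0: & H\sqrt{SAK},\\[2pt]
 S=3: & H\sqrt{AKL},\\[2pt]
 H\ge2\lceil\log_A(SA)\rceil: & H\sqrt{SAKL},\\[2pt]
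 S\ge A^{H-2}: & \sqrt{K(H^2SA+A^{H-1}L)}.
\end{array}
\]
The second line shows that the three-state converse of \cite{source}
already has the correct order. In the last line,
\(A^{H-1}\le\kappa\le\frac94A^{H-1}\). There the optimal CVaR stays
within a constant factor of the optimal expected regret until \(L\)
reaches \(H^2S/A^{H-2}\). For a fixed horizon and action set, tail
probabilities exponentially small in \(S\) therefore cost only a constant
factor.

The reason is that an MDP with many states and few stages must spread its
visits by chance. A mistake at one such state affects few episodes, so
large regret requires many independent mistakes. In a tree, one mistake
can affect every episode.

The result has two limitations. The threshold on \(K\) is a large
polynomial that we have not optimized, and we do not determine
\(\Reg_{K,\alpha}\) below it. The algorithm is also tuned to \(\alpha\).
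Some such tuning is needed even for bandits~\cite{gl}.

\section{Proofs}

\subsection{Upper bound}

Fix \(M\in\cM\). Let \(\pi^*\) be a policy that is greedy at every state
and stage, and put
\[
 g_h(s,a):=V_h(s)-r(s,a)-P_{s,a}V_{h+1}\in[0,H].
\]
Then \(\Delta(\pi):=\rho V_1-\rho V_1^\pi=\ip{q^\pi}g\). We abbreviate
\(\Delta_k=\Delta(\pi_k)\), \(q^k=q^{\pi_k}\) and \(q^*=q^{\pi^*}\), and
likewise for \(\hat q\).

\subsubsection{Auxiliary inequalities}

Below, \(p\ge1\) ranges over the integers and \(\|\cdot\|_p\) is the
\(L^p\) norm.

\begin{lemma}[Independent sums]
\label{lem:sum}
If \(Z_i\ge0\) are finitely many independent variables with
\(\|Z_i\|_p\le p\nu_i\) for all \(p\), then
\[
 \CVaR_\alpha\Bigl(\sum_iZ_i\Bigr)
 \le2e\Bigl(\sum_i\nu_i+L\max_i\nu_i\Bigr).
\]
\end{lemma}

\begin{proof}
Assume \(\max_i\nu_i>0\) and let \(\theta=1/(2e\max_i\nu_i)\). Since
\(p^p\le e^pp!\),
\[
 \bE e^{\theta Z_i}\le(1-e\theta\nu_i)^{-1}\le e^{2e\theta\nu_i}.
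\]
Inserting \(x_+\le e^{\theta x-1}/\theta\) in \eqref{eq:cvar} and
minimizing over \(t\) gives
\(\CVaR_\alpha(X)\le\theta^{-1}(\log\bE e^{\theta X}+L)\). Apply this to
the sum.
\end{proof}

\begin{lemma}[Running means]
\label{lem:means}
Let \(W(n)\) be the sum of the first \(n\) terms of an i.i.d.\ centered
sequence with variance \(\sigma^2\) and absolute values at most \(F\).

(a) For \(c>0\), the variable
\[
 \zeta:=\min\Bigl\{\frac{\sigma^2}F,\
 \sup_{n\ge1}\frac{(W(n)-c)_+}n\Bigr\}
\]
satisfies \(\|\zeta\|_p\le p\sigma^2/c\).

(b) For \(\lambda>0\), the nonincreasing sequence
\(\psi(m):=(\sup_{n\ge m}W(n)/n-\lambda\sigma^2)_+\) satisfies
\[
 \Bigl\|\sum_{m=1}^T\psi(m)\Bigr\|_p
 \le p\Bigl(\frac8\lambda+2F\log(eT)\Bigr).
\]
\end{lemma}

\begin{proof}
Assume \(\sigma>0\). For \(0<\theta\le1/F\), the process
\(\exp(\theta W(n)-n\theta^2\sigma^2)\) is a supermartingale, because
\(e^x\le1+x+x^2\) on \([-1,1]\). We apply the maximal inequality to it.

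(a) For \(0<y<\sigma^2/F\), take \(\theta=y/\sigma^2\). Then
\[
 \bP(\zeta>y)\le\bP(\exists n:W(n)-ny>c)\le e^{-cy/\sigma^2}.
\]
For larger \(y\) the probability is zero. Hence
\(\bE\zeta^p\le p!(\sigma^2/c)^p\).

(b) Take \(\theta=\min\{y/(2\sigma^2),1/F\}\). If \(W(n)>ny\) for some
\(n\ge m\), the supermartingale exceeds \(e^{m\theta y/2}\). With
\(y=\lambda\sigma^2+z\), this yields
\[
 \bP(\psi(m)>z)\le
 e^{-m\lambda^2\sigma^2/4}e^{-mz^2/(4\sigma^2)}+e^{-mz/(2F)}.
\]
Integrating the tail,
\[
 \|\psi(m)\|_p\le
 2\sigma\sqrt{p/m}\;e^{-m\lambda^2\sigma^2/(4p)}+2Fp/m.
\]
Now use Minkowski's inequality and
\(\sum_{m\ge1}m^{-1/2}e^{-am}\le\sqrt{\pi/a}\).
\end{proof}

For laws \(Q,Q'\) on a finite set, let
\(D^2(Q,Q'):=\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2\le2\). The distance \(D\)
dominates total variation, and \(D^2\le\KL\).

\begin{lemma}[Change of law]
\label{lem:hell}
Let \(\bE,\bE'\) be expectations under \(Q,Q'\), and let
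\(D=D(Q,Q')\). Then
\begin{align}
 \bE X&\le2\bE'X+2FD^2\quad\text{if }0\le X\le F,
 \label{eq:hell-a}\\
 |\bE X-\bE'X|&\le D\sqrt{2\bE X^2+2\bE'X^2}.
 \label{eq:hell-b}
\end{align}
If \(0\le X\le H\) has variance \(\sigma^2\) under \(Q\), then
\begin{equation}
 |\bE X-\bE'X|\le\sigma^2/H+\tfrac72HD^2.
 \label{eq:hell-c}
\end{equation}
\end{lemma}

\begin{proof}
The triangle inequality in \(\ell^2\) gives
\(\sqrt{\bE X}\le\sqrt{\bE'X}+\sqrt FD\), which implies
\eqref{eq:hell-a}. For \eqref{eq:hell-b}, factor
\(Q-Q'=(\sqrt Q-\sqrt{Q'})(\sqrt Q+\sqrt{Q'})\) and use Cauchy--Schwarz.
Finally, apply \eqref{eq:hell-b} to \(X-\bE X\), and apply
\eqref{eq:hell-a}, with the laws exchanged, to its square. This bounds
the left side of \eqref{eq:hell-c} by
\(D\sqrt{6\sigma^2+4H^2D^2}\le\sqrt6\sigma D+2HD^2\). Use
\(\sqrt6\sigma D\le\sigma^2/H+\frac32HD^2\).
\end{proof}

\subsubsection{Variance across stages}

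Extend \(V_h\) to all integers \(h\le0\) by the Bellman recursion
\(V_h(s)=\max_a\{r(s,a)+P_{s,a}V_{h+1}\}\). Thus \(V_h\) is the optimal
value with \(H+1-h\) steps remaining.

\begin{lemma}[Shifted value functions]
\label{lem:lag}
For every policy \(\pi\) and integer \(t\ge0\),
\begin{gather}
 \sum_{h,i}q_h^\pi(i)\Var_i(V_{h+1-t}-V_{h+1})
 \le t^2+2t\Delta(\pi),
 \label{eq:lag}\\
 \sum_{h,i}q_h^\pi(i)\Var_i(V_{h+1})\le2H^2.
 \label{eq:total-var}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that \(0\le f_h\le F\) and \(f_h(s)\le P_if_{h+1}+z_h(i)\) for
all \(i=(s,a)\), where \(z\ge0\). Then
\(f_h(s)^2-(P_if_{h+1})^2\le2Fz_h(i)\). Telescoping the second moments
along a trajectory gives
\[
 \sum_{h,i}q_h^\pi(i)\Var_i(f_{h+1})
 \le\|f_{H+1}\|_\infty^2+2F\ip{q^\pi}z.
\]
For \eqref{eq:total-var}, take \(f=V\) and \(z=r+g\), and note that
\(\ip{q^\pi}{r+g}=\rho V_1\le H\).

For \eqref{eq:lag}, take \(f_h=t-(V_{h-t}-V_h)\). An additional \(t\)
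steps add between \(0\) and \(t\) to the optimal value, so
\(0\le f_h\le t\). By time-homogeneity,
\(V_{h-t}(s)\ge r(i)+P_iV_{h+1-t}\), whereas
\(V_h(s)=r(i)+P_iV_{h+1}+g_h(i)\). Subtracting shows that the hypothesis
holds with \(z=g\).
\end{proof}

Let \(J=\lceil\log_2H\rceil\) and \(w_j=2^{J-j}\) for \(0\le j\le J\). The
\emph{windows of level \(j\)} are the intervals
\(\{a,\dots,a+w_j-1\}\) with \(a\in\{1,1+w_j,\dots\}\) and \(a\le H\).
There are at most \(2^j\) of them. Let \(I_j(h)\) be the one that
contains \(h\).

\begin{lemma}[Dyadic decomposition]
\label{lem:dyadic}
There are functions \(f_I\) on \(\mathcal S\), one for each window and
each with range in an interval of length \(6H\), such that
\(V_{h+1}=\sum_{j=0}^Jf_{I_j(h)}\) for \(1\le h\le H\). For every
\(\pi\) and \(j\),
\begin{equation}
 \sum_{h,i}q_h^\pi(i)\Var_i(f_{I_j(h)})
 \le30w_j^2+24w_j\Delta(\pi).
 \label{eq:energy}
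\end{equation}
\end{lemma}

\begin{proof}
For \(I=\{a,\dots,a+w-1\}\), let
\(\bar V_I=w^{-1}\sum_{t=0}^{w-1}V_{a+1-t}\). If \(h\in I\) and
\(h\le H\), then \(\bar V_I-V_{h+1}\) is an average of \(w\) functions
\(V_{h+1-t}-V_{h+1}\) with distinct shifts \(0\le t\le2w-2\). It takes
values in \([0,2w]\) and vanishes if \(w=1\). Convexity of the variance
and \eqref{eq:lag} give, with \(w=w_j\),
\begin{align}
 &\sum_{h,i}q_h^\pi(i)\Var_i(\bar V_{I_j(h)}-V_{h+1})\notag\\
 &\quad\le\frac1w\sum_{t=0}^{2w-2}\bigl(t^2+2t\Delta(\pi)\bigr)
 \le3w^2+4w\Delta(\pi).
 \label{eq:approx}
\end{align}
At level \(0\), put \(f_I=\bar V_I\), which takes values in \([0,3H]\).
At level \(j\ge1\), put \(f_I=\bar V_I-\bar V_{I'}\), where \(I'\) is the
window of level \(j-1\) containing \(I\). This function takes values in
\([-4w_j,2w_j]\), and \(w_j\le H\). The sum over levels telescopes to
\(V_{h+1}\).

Now use \(\Var(X+Y)\le2\Var X+2\Var Y\). For \(j\ge1\),
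\eqref{eq:energy} follows from \eqref{eq:approx} at levels \(j\) and
\(j-1\). For \(j=0\), it follows from \eqref{eq:approx},
\eqref{eq:total-var} and \(H\le w_0\).
\end{proof}

\subsubsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume
\begin{equation}
 K\ge480^2H(SA+L),
 \label{eq:Kbig}
\end{equation}
since otherwise \(R_K\le KH\) already gives \eqref{eq:upper}.

Treat the initial draw as an additional index \(0\), visited once per
episode, with \(P_0=\rho\), \(\hat P_{k,0}=\hat\rho_k\),
\(n_k(0)=k-1\) and \(q^\pi(0)=1\). Realize the interaction from
independent i.i.d.\ sequences \((S'_{i,m})_{m\ge1}\) with laws \(P_i\),
where the \(m\)th visit to \(i\) reveals \(S'_{i,m}\). Put
\[
 n_1:=2SHL\ell,\qquad\delta:=(1-\alpha)/K,
\]
so that \(n_0=32(SAH)^2\ell n_1\).

\paragraph*{Step 1: A good event}
Let \(\cE\) be the event that, for all \(k\le K\) and
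\(i\in\cI\cup\{0\}\),
\begin{align}
 D^2(P_i,\hat P_{k,i})&\le2\min\{1,n_1/n_k(i)\},\label{eq:E1}\\
 Y_k(i):=\sum_{k'\le k}q^{k'}(i)&\le2n_k(i)+n_1,\label{eq:E2}\\
 R_K&\le2\sum_{k'=1}^K\Delta_{k'}+H(L+\ell).\label{eq:E3}
\end{align}
The empirical law of \(n\) samples has KL divergence above \(x\) from the
true law with probability at most \((n+1)^Se^{-nx}\)
\cite[Thm.~11.2.1]{ct}. So \eqref{eq:E1} fails with probability at most
\((SA+1)KH(KH+1)^Se^{-2n_1}\le\delta/3\).

Next, let \(X_k\in[0,H]\) be adapted, with conditional means
\(\bar X_k\). The exponential supermartingales with parameters
\(\pm1/H\) show that each of
\[
 \sum X_k\le2\sum\bar X_k+Hx,\qquad
 \sum\bar X_k\le2\sum X_k+2Hx
\]
holds for all partial sums with probability at least \(1-e^{-x}\). Take
\(x=L+\ell\), so that \(e^{-x}\le\delta/(3SA)\). The first inequality
gives \eqref{eq:E3}. The second, applied to the visits to each pair,
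gives \eqref{eq:E2}, because \(q^k(i)\le H\) and \(2Hx+H\le n_1\). For
\(i=0\), \eqref{eq:E2} is trivial. Hence \(\bP(\cE^c)\le\delta\). We work
on \(\cE\) until Step~5.

For \(m\ge n_1\), \eqref{eq:E2} implies
\(\min\{1,m/n_k(i)\}\le\min\{1,3m/Y_k(i)\}\). Therefore
\begin{equation}
 \sum_{k}q^k(i)\min\Bigl\{1,\frac m{n_k(i)}\Bigr\}
 \le\int_0^{KH}\!\!\min\Bigl\{1,\frac{3m}y\Bigr\}dy\le3m\ell.
 \label{eq:harmonic}
\end{equation}

Let \(D_k(\pi)\) be the distance \(D\) between the trajectory laws of
\(\pi\) in the true and the empirical MDP. Replace the \(H+1\) kernels one
at a time, starting from the last. The triangle inequality and
Cauchy--Schwarz give
\begin{equation}
 D_k(\pi)^2\le(H+1)\sum_{i\in\cI\cup\{0\}}
 q^\pi(i)D^2(P_i,\hat P_{k,i}).
 \label{eq:hybrid}
\end{equation}
By symmetry, the same holds with \(\hat q^\pi\). Define
\[
 U_k(\pi):=u_k(0)+\ip{q^\pi}{u_k},\quad
 \hat U_k(\pi):=u_k(0)+\ip{\hat q^\pi}{u_k}.
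\]
By \eqref{eq:E1} and \eqref{eq:hybrid}, and then by \eqref{eq:hell-a},
\begin{equation}
\begin{gathered}
 D_k(\pi)^2\le3H\min\{U_k(\pi),\hat U_k(\pi)\},\\
 U_k(\pi)\le10H^2\hat U_k(\pi),\quad
 \hat U_k(\pi)\le10H^2U_k(\pi).
\end{gathered}
\label{eq:U}
\end{equation}
Moreover, \eqref{eq:E1}, \eqref{eq:harmonic} and \eqref{eq:hybrid} give
\(\sum_kD_k(\pi_k)^2\le11SAHn_1\ell\). Apply \eqref{eq:hell-a} to the
number of visits to \(i\) in each episode, and then use \eqref{eq:E2}:
\begin{equation}
 \sum_{k'\le k}\hat q^{k'}(i)\le2Y_k(i)+22SAH^2n_1\ell
 \le4n_k(i)+n_0.
 \label{eq:counts}
\end{equation}
Here \(\hat q^{k'}\) refers to the empirical MDP of episode \(k'\).

\paragraph*{Step 2: One episode}
Define
\[
 e_{k,h}(i):=(\hat P_{k,i}-P_i)V_{h+1},\quad
 \phi_k(i):=\frac{\beta_k(i)}{\hat q^k(i)+\beta_k(i)/H}.
\]
Note that \(\phi_k\le H\) and
\(\ip{\hat q^k}{\phi_k}\le\sum_i\beta_k(i)\). Telescoping in the empirical
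MDP gives
\(\ip{\hat q^\pi}r=\hat\rho_kV_1+\ip{\hat q^\pi}{e_k-g}\), and
\(\ip{\hat q^*}g=0\). First-order optimality of \(\hat q^k\) in
\eqref{eq:objective}, in the direction of \(\hat q^*\), says
\(\ip{\hat q^*-\hat q^k}{r+Gu_k+\phi_k}\le0\). Hence
\begin{align}
 \ip{\hat q^k}g\le{}&\sum_i\beta_k(i)+\ip{\hat q^k}{e_k}
 +G\hat U_k(\pi_k)\notag\\
 &-\ip{\hat q^*}{e_k+\phi_k}-G\hat U_k(\pi^*).
 \label{eq:foc}
\end{align}

We now pass to true occupancies. For \(0\le z\le H\), \eqref{eq:hell-a}
and \eqref{eq:U} give
\begin{equation}
 \ip{\hat q^\pi}z\ge\tfrac12\ip{q^\pi}z-3H^3\hat U_k(\pi).
 \label{eq:swap1}
\end{equation}
By \eqref{eq:E1}, \(e_{k,h}(i)^2\le2H^2u_k(i)\). The sum of \(e_k\) along
a trajectory therefore has second moment at most \(2H^3U_k(\pi)\) in the
true MDP and \(2H^3\hat U_k(\pi)\) in the empirical one. By
\eqref{eq:hell-b} and \eqref{eq:U},
\begin{equation}
 |\ip{q^\pi-\hat q^\pi}{e_k}|\le12H^3\hat U_k(\pi).
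 \label{eq:swap2}
\end{equation}

It remains to replace the weights \(\beta_k\) by nonrandom ones. Put
\[
 v_i:=\sum_hq_h^*(i)\Var_i(V_{h+1}),\qquad
 b_i:=B\Bigl(\frac1{SA}+\frac{v_i}\kappa\Bigr),
\]
and define \(\bar\phi_k(i)\) as \(\phi_k(i)\) with \(b_i/\sqrt k\) in
place of \(\beta_k(i)\), keeping the same \(\hat q^k\).

Along a trajectory \((S_h,i_h)_h\) of \(\pi^*\), the martingale
differences \(V_{h+1}(S_{h+1})-P_{i_h}V_{h+1}\) for \(h\ge d\) sum to
\(\sum_{h>d}r(i_h)-P_{i_d}V_{d+1}\). This has absolute value at most
\(H-d\), so the stages \(h\ge d\) contribute at most \((H-d)^2\) to
\(\sum_iv_i\). Taking \(d=1\) and \(d=d_\star\) gives
\(\sum_iv_i\le H^2\) and
\[
 v_i\le(H-d_\star)^2+\sum_{h<d_\star}(H-h)^2q_h^*(i).
\]
Apply \eqref{eq:hell-a} with \(F=H^3\) to the last sum. Since
\(\hat q_h^*\le A^h\hat q_h^{\mathrm{unif}}\), we obtain
\[
 v_i\le2\omega_k(i)+6H^4\hat U_k(\pi^*).
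\]
If \(\hat U_k(\pi^*)\le1/(24SH^2)\), then \eqref{eq:kappa-range} gives
\(b_i/\sqrt k\le2\beta_k(i)\), and so \(\phi_k\ge\bar\phi_k/2\).
Otherwise, \(\ip{q^*}{\bar\phi_k}\le H^2\le24SH^4\hat U_k(\pi^*)\). In
both cases,
\begin{equation}
 \ip{q^*}{\phi_k}\ge\tfrac12\ip{q^*}{\bar\phi_k}
 -12SH^4\hat U_k(\pi^*).
 \label{eq:swap3}
\end{equation}

Insert \eqref{eq:swap1} for \(z=g\) and \(z=\phi_k\), together with
\eqref{eq:swap2} and \eqref{eq:swap3}, into \eqref{eq:foc}. The
coefficient of \(\hat U_k(\pi_k)\) becomes \(G+15H^3\le2G\). The
coefficient of \(\hat U_k(\pi^*)\) becomes
\(-G+15H^3+6SH^4\le-70H^3\). By \eqref{eq:U},
\begin{align}
 \tfrac12\Delta_k\le{}&\sum_i\beta_k(i)+20GH^2U_k(\pi_k)
 +\ip{q^k}{e_k}\notag\\
 &+\ip{q^*}{-e_k-\tfrac14\bar\phi_k-7Hu_k}.
 \label{eq:episode}
\end{align}

\paragraph*{Step 3: Errors along the played policies}
Let \(\lambda_j:=w_j^{-1}\sqrt{2^j(SA+L)/K}\). For a pair \(i\) and a
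window \(I\) of level \(j\), let \(\psi_{i,I}\) be the sequence in
Lemma~\ref{lem:means}(b) for the variables \(f_I(S'_{i,m})-P_if_I\), with
\(F=6H\) and \(\lambda=\lambda_j\). Put
\[
 O_i:=\sum_I\sum_{m=1}^{KH}\psi_{i,I}(m),
\]
where \(I\) runs over the windows of all levels.

If \(n_k(i)<n_0\), then \(e_{k,h}(i)\le H=Hu_k(i)\). Otherwise
Lemma~\ref{lem:dyadic} gives
\[
 e_{k,h}(i)\le\sum_{j=0}^J\Bigl[\lambda_j\Var_i(f_{I_j(h)})
 +\psi_{i,I_j(h)}(n_k(i))\Bigr].
\]
Fix \(i\) and \(I\), and let \(y_k=\sum_{h\in I,\,h\le H}q_h^k(i)\). When
\(n_k(i)\ge n_0\), \eqref{eq:E2} gives
\(y_1+\dots+y_k\le3n_k(i)\). As \(\psi_{i,I}\) is nonincreasing,
\begin{align*}
 \sum_{k:\,n_k(i)\ge n_0}y_k\psi_{i,I}(n_k(i))
 &\le\int_0^{KH}\psi_{i,I}(\lceil y/3\rceil)\,dy\\
 &\le3\sum_{m=1}^{KH}\psi_{i,I}(m).
\end{align*}
The variance terms are bounded by \eqref{eq:energy}. We have
\(\sum_j2^{j/2}w_j\le7H\) and \(\sum_j2^{j/2}\le5\sqrt H\). The latter
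and \eqref{eq:Kbig} give \(24\sum_j\lambda_jw_j\le1/4\). Altogether,
\begin{align}
 \sum_k\ip{q^k}{e_k}\le{}&210H\sqrt{K(SA+L)}
 +\tfrac14\sum_k\Delta_k\notag\\
 &+3\sum_iO_i+H\sum_kU_k(\pi_k).
 \label{eq:over}
\end{align}

The variable \(O_i\) depends only on \((S'_{i,m})_m\), so the \(O_i\) are
independent. By Lemma~\ref{lem:means}(b) and Minkowski's inequality,
\begin{align*}
 \|O_i\|_p&\le p\sum_j2^j(8/\lambda_j+12H\ell)\\
 &\le p\Bigl(56H\sqrt{K/(SA+L)}+48H^2\ell\Bigr).
\end{align*}
Lemma~\ref{lem:sum} now yields
\begin{equation}
 \CVaR_\alpha\Bigl(\sum_iO_i\Bigr)
 \le CH\sqrt{K(SA+L)}+CH^2(SA+L)\ell.
 \label{eq:O}
\end{equation}

\paragraph*{Step 4: Errors along the optimal policy}
Fix \(i\) with \(q^*(i)>0\). Put
\(x_k=\hat q^k(i)+b_i/(H\sqrt k)\) and
\(\Sigma_k=x_1+\dots+x_k\). Cauchy--Schwarz gives
\(1/\Sigma_k\le k^{-2}\sum_{k'\le k}1/x_{k'}\). Since
\(\sum_{k\ge k'}k^{-3/2}\le3/\sqrt{k'}\), we get the Hardy-type
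inequality
\begin{equation}
 \frac14\sum_k\bar\phi_k(i)=\frac14\sum_k\frac{b_i}{\sqrt k\,x_k}
 \ge\sum_k\frac{b_i\sqrt k}{12\Sigma_k}.
 \label{eq:hardy}
\end{equation}
By \eqref{eq:counts},
\(\Sigma_k\le4n_k(i)+n_0+2b_i\sqrt k/H\). So, if \(n_k(i)\ge n_0\),
\begin{equation}
 \frac{b_i\sqrt k}{12\Sigma_k}
 \ge\min\Bigl\{\frac{c_k}{n_k(i)},\frac H{48}\Bigr\},
 \qquad c_k:=\frac{b_i\sqrt k}{120}.
 \label{eq:effective}
\end{equation}

Let \(f^*_i=\sum_hq_h^*(i)V_{h+1}/q^*(i)\) and
\(\xi_k(i)=(P_i-\hat P_{k,i})f^*_i\). Then
\(-\ip{q^*}{e_k}=\sum_iq^*(i)\xi_k(i)\). Also \(0\le f_i^*\le H\), and
\(\sigma_i^2:=\Var_i(f^*_i)\le v_i/q^*(i)\) by convexity. Let
\(\zeta_{k,i}\) be the variable in Lemma~\ref{lem:means}(a) for the
sequence \(P_if^*_i-f^*_i(S'_{i,m})\), with \(F=H\) and \(c=c_k\). We
claim that
\begin{equation}
 \xi_k(i)\le\zeta_{k,i}+\frac{b_i\sqrt k}{12\Sigma_k}+7Hu_k(i).
 \label{eq:claim}
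\end{equation}
If \(n_k(i)<n_0\), this holds because \(u_k(i)=1\). Suppose
\(n_k(i)\ge n_0\). By \eqref{eq:E1} and \(SAH\ge12\),
\(\xi_k(i)\le H\sqrt{2n_1/n_0}\le H/48\). This proves \eqref{eq:claim}
when the minimum in \eqref{eq:effective} is \(H/48\). In the remaining
case, use the two bounds
\begin{align*}
 \xi_k(i)&\le\sigma_i^2/H+7Hu_k(i),\\
 \xi_k(i)&\le\sup_{n\ge1}\frac{(W(n)-c_k)_+}n+\frac{c_k}{n_k(i)}.
\end{align*}
The first follows from \eqref{eq:hell-c} and \eqref{eq:E1}. The second
holds because \(\xi_k(i)=W(n)/n\) at \(n=n_k(i)\). Taking the smaller of
the two proves \eqref{eq:claim}.

Set \(Z_i:=q^*(i)\sum_k\zeta_{k,i}\), with \(Z_i=0\) if \(q^*(i)=0\). By
\eqref{eq:hardy} and \eqref{eq:claim},
\begin{equation}
 \sum_k\ip{q^*}{-e_k-\tfrac14\bar\phi_k-7Hu_k}\le\sum_iZ_i.
 \label{eq:under}
\end{equation}
The \(c_k\) are nonrandom, so the \(Z_i\) are independent.
Lemma~\ref{lem:means}(a) gives \(\|Z_i\|_p\le240p\sqrt K\,v_i/b_i\). The
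two terms in the definition of \(b_i\) give, respectively,
\[
 \sum_i\frac{v_i}{b_i}\le\frac{H^2SA}B\le B,\qquad
 L\max_i\frac{v_i}{b_i}\le\frac{\kappa L}B\le B.
\]
By Lemma~\ref{lem:sum},
\begin{equation}
 \CVaR_\alpha\Bigl(\sum_iZ_i\Bigr)\le CB\sqrt K.
 \label{eq:Z}
\end{equation}

\paragraph*{Step 5: CVaR under an arbitrary prior}
We first bound the total barrier weight. Since \(A^{d_\star-1}<SA\) and
\(1\le d_\star-1\le H-1\), we have
\(A^{d_\star-1}(H-d_\star+1)^2\le\kappa\). Thus
\[
 \sum_{h<d_\star}A^h(H-h)^2
 \le\kappa\sum_{t\ge0}2^{-t}(1+t)^2=12\kappa.
\]
Also \(SA(H-d_\star)^2\le\kappa\), because either \(d_\star=H\) or
\(A^{d_\star}\ge SA\). Hence \(\sum_i\omega_k(i)\le13\kappa\) and
\(\sum_{k,i}\beta_k(i)\le28B\sqrt K\).

On \(\cE\), \eqref{eq:harmonic} gives
\(\sum_kU_k(\pi_k)\le3(SA+1)n_0\ell\). By \eqref{eq:kappa-range},
\(H^2(SA+L)\le2B^2\). Sum \eqref{eq:episode} over \(k\), insert
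\eqref{eq:over} and \eqref{eq:under}, and move
\(\frac14\sum_k\Delta_k\) to the left. Together with \eqref{eq:E3}, this
shows that, on and off \(\cE\),
\begin{align*}
 R_K\le{}&C\bigl(B\sqrt K+S^5A^3H^9L\ell^3\bigr)\\
 &+24\sum_iO_i+8\sum_iZ_i+KH\1_{\cE^c}.
\end{align*}
The last term has CVaR at most \(KH\delta/(1-\alpha)=H\). Subadditivity,
\eqref{eq:O} and \eqref{eq:Z} prove \eqref{eq:upper} for each fixed
\(M\), with a bound \(x\) that does not depend on \(M\).

Since \(R_K\ge0\), the infimum in \eqref{eq:cvar} under \(M\) is attained
at some \(t\in[0,x]\). Therefore
\(\bE^M(R_K-x)_+\le(1-\alpha)x\). Integrating over \(M\sim\mu\) and taking
\(t=x\) in \eqref{eq:cvar} gives
\begin{equation}
 \CVaR_\alpha^{\bP_{\mu,\Alg}}(R_K)\le2x.
 \label{eq:mixture}
\end{equation}
This proves the theorem.
\end{proof}

\subsection{Lower bound}

\subsubsection{Hard MDP families}

Both families have an absorbing good state with reward \(1\) and an
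absorbing bad state with reward \(0\). All other rewards are \(0\). An
\emph{arm} is a state--action pair that leads to the good state with
probability \(1/2\), and otherwise to the bad state. For a \emph{special}
arm this probability is \(1/2+\varepsilon\), where
\(0<\varepsilon\le1/4\). We will use
\begin{equation}
 \KL\bigl(\mathrm{Ber}(\tfrac12)\Vert
 \mathrm{Ber}(\tfrac12+\varepsilon)\bigr)
 =-\tfrac12\log(1-4\varepsilon^2)\le3\varepsilon^2.
 \label{eq:bern}
\end{equation}

In the \emph{flat family}, the initial state is uniform on the other
\(S-2\) states, and all their actions are arms. Each such state \(s\) has
one special action \(a_s\). The prior draws the \(a_s\) independently and
uniformly.

For the \emph{tree family}, let \(d\) attain the maximum in
\eqref{eq:kappa}, and put
\begin{gather*}
 m=\min\bigl\{A^{d-1},\max\{1,\lfloor(S-2)/3\rfloor\}\bigr\},\\
 d'=1+\lceil\log_Am\rceil\le d.
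\end{gather*}
Level \(h\in\{1,\dots,d'\}\) has \(\lceil m/A^{d'-h}\rceil\) states, and
the single state of level \(1\) is the initial state. Each level has at
most \(A\) times as many states as the preceding one. We can therefore
choose deterministic transitions from each level onto the next.

This uses one state if \(m=1\), and at most \(2m+d'-1\le3m\le S-2\)
states otherwise. Unused states are unreachable. The \(N=mA\) pairs of
level \(d'\) are the arms, and the prior makes a uniformly chosen one
special. Since \(\max\{1,\lfloor(S-2)/3\rfloor\}\ge S/7\),
\begin{equation}
 2\le N\le SA,\qquad(H-d')^2N\ge\kappa/7.
 \label{eq:tree}
\end{equation}

\subsubsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an algorithm, and include its chosen policies in the transcript.

\paragraph*{Step 1: The flat family}
Take \(\varepsilon^2=(S-2)A/(24K)\le1/16\). Let \(\overline P\) be the
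joint law of the special actions and the transcript. For a starting state
\(s\), let \(\overline Q_s\) be the corresponding law when the advantage
of \(a_s\) is removed. Under \(\overline Q_s\), the action \(a_s\) is
independent of the transcript. The pair \((s,a_s)\) is thus played
\(K/((S-2)A)\) times on average. The chain rule and \eqref{eq:bern} give
\(\KL(\overline Q_s\Vert\overline P)\le1/8\). By Pinsker's inequality,
\[
 \bE_{\overline P}\,\pi_{k,1}(a_s\mid s)\le\frac1A+\frac14\le\frac34
\]
for every \(k\) and \(s\). Any other action at \(s\) loses
\((H-1)\varepsilon\). Since CVaR dominates the mean,
\begin{equation}
 \Reg_{K,\alpha}(\cM)\ge\frac{(H-1)\varepsilon K}4
 \ge\frac{H\sqrt{SAK}}{68}.
 \label{eq:flat}
\end{equation}

\paragraph*{Step 2: The tree family}
This step is the reverse-KL argument of \cite{source}, applied to \(N\)
arms. Let \(\alpha>7/8\), so that
\(L':=\log\frac1{4(1-\alpha)}\in[L/5,L]\). Take
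\(\varepsilon^2=NL'/(6K)\le1/16\).

Let \(T_j\) be the sum over \(k\) of the probability that \(\pi_k\)
reaches arm \(j\). It is a function of the transcript, and
\(\sum_jT_j=K\). If \(j^*\) is the special arm, then
\[
 R_K=(H-d')\varepsilon(K-T_{j^*}).
\]
Let \(\overline P\) be the joint law of \(j^*\) and the transcript, and
let \(\overline Q\) be the law with the advantage removed. Under
\(\overline Q\), the index \(j^*\) is independent of the transcript. At
most one \(j\) has \(T_j>K/2\), so the event \(E=\{T_{j^*}\le K/2\}\) has
\(\overline Q(E)\ge1/2\). The chain rule, \eqref{eq:bern} and data
processing give
\[
 \frac{L'}2=\frac{3\varepsilon^2K}N
 \ge\KL(\overline Q\Vert\overline P)
 \ge\frac12\log\frac1{\overline P(E)}-\log2.
\]
Hence \(\overline P(E)\ge e^{-L'}/4=1-\alpha\). A loss that is at least
\(x\) with probability at least \(1-\alpha\) has CVaR at least \(x\). By
\eqref{eq:tree},
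\begin{equation}
 \Reg_{K,\alpha}(\cM)\ge\frac{(H-d')\varepsilon K}2
 \ge\frac{\sqrt{\kappa KL}}{29}.
 \label{eq:treebound}
\end{equation}

\paragraph*{Step 3: All risk levels}
For \(\alpha>7/8\), the larger of \eqref{eq:flat} and
\eqref{eq:treebound} is at least \(B\sqrt K/(68\sqrt2)\). For
\(\alpha\le7/8\), we have \(L\le3.1\). Then \eqref{eq:kappa-range} gives
\(B\le2.03H\sqrt{SA}\), and \eqref{eq:flat} suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The condition on \(K\) and \eqref{eq:kappa-range} give
\[
 B\sqrt K\ge\sqrt{\kappa LK}\ge H(SAH)^8L\ell^3/\sqrt2.
\]
This absorbs the second term of \eqref{eq:upper}, so the first claim
follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The
frequentist upper bound is Theorem~\ref{thm:upper} for point-mass priors.
The argument leading to \eqref{eq:mixture} applies to any algorithm, so
the frequentist value is at least \(\Reg_{K,\alpha}(\cM)/2\).
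\end{proof}

\section{Conclusion}

For large \(K\), the worst-case Bayesian CVaR regret of time-homogeneous
episodic MDPs has order \(\sqrt{K(H^2SA+\kappa L)}\), uniformly from the
mean to exponentially small tails. The number of states sets the cost of
learning on average. The cost of reliability is set by the best balance
between the width of a decision tree and the reward left after it. The
order of the value below the threshold of Corollary~\ref{cor:main}
remains open.

\section*{AI Statement}
This manuscript and its proofs were produced by an AI system and have not
been refereed.

\begin{thebibliography}{99}

\bibitem{source}
R.~Bongole, A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``Worst-case
Bayesian CVaR regret bounds for episodic Markov decision processes,''
arXiv:2610.28157, 2026.

\bibitem{azar}
M.~G. Azar, I.~Osband, and R.~Munos, ``Minimax regret bounds for
reinforcement learning,'' in \emph{Proc. ICML}, 2017.

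\bibitem{zanette}
A.~Zanette and E.~Brunskill, ``Tighter problem-dependent regret bounds in
reinforcement learning without domain knowledge using value function
bounds,'' in \emph{Proc. ICML}, 2019.

\bibitem{leeoh}
H.~Lee and M.-h. Oh, ``Minimax optimal reinforcement learning with
quasi-optimism,'' in \emph{Proc. ICLR}, 2025.

\bibitem{zamir}
G.~Zamir, V.~Boone, M.~Zurek, and Y.~Chen, ``Closing the log gap:
Minimax-optimal regret for episodic RL,'' arXiv:2610.40165, 2026.

\bibitem{moss}
J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and
stochastic bandits,'' in \emph{Proc. COLT}, 2009.

\bibitem{hfree}
``Horizon-free tabular reinforcement learning is harder than contextual
bandits,'' arXiv:2612.21737, 2026.

\bibitem{squarecb}
D.~J. Foster and A.~Rakhlin, ``Beyond UCB: Optimal and efficient
contextual bandits with regression oracles,'' in \emph{Proc. ICML}, 2020.

\bibitem{levy}
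O.~Levy, A.~Cohen, A.~Cassel, and Y.~Mansour, ``Efficient rate optimal
regret for adversarial contextual MDPs using online function
approximation,'' in \emph{Proc. ICML}, 2023.

\bibitem{zhanglinear}
Z.~Zhang, J.~D. Lee, Y.~Chen, and S.~S. Du, ``Horizon-free regret for
linear Markov decision processes,'' in \emph{Proc. ICLR}, 2024.

\bibitem{xie}
T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade, ``The role of
coverage in online reinforcement learning,'' in \emph{Proc. ICLR}, 2023.

\bibitem{gl}
S.~Gerchinovitz and T.~Lattimore, ``Refined lower bounds for adversarial
bandits,'' in \emph{Proc. NeurIPS}, 2016.

\bibitem{szz}
D.~Simchi-Levi, Z.~Zheng, and F.~Zhu, ``Regret distribution in stochastic
bandits: Optimal trade-off between expectation and tail risk,''
arXiv:2304.04341, 2023.

\bibitem{km}
S.~Khodadadian and M.~Moharrami, ``Tail distribution of regret in
optimistic reinforcement learning,'' arXiv:2511.18247, 2025.

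\bibitem{inst}
R.~Bongole, T.~J. Oechtering, and M.~Skoglund, ``Instantiating Bayesian
CVaR lower bounds in interactive decision making problems,''
arXiv:2604.12519, 2026.

\bibitem{domingues}
O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko, ``Episodic
reinforcement learning in finite MDPs: Minimax lower bounds revisited,''
in \emph{Proc. ALT}, 2021.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The
nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.},
vol.~32, no.~1, pp.~48--77, 2002.

\bibitem{ru}
R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional
value-at-risk,'' \emph{J. Risk}, vol.~2, no.~3, pp.~21--41, 2000.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
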